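\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sdot}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof That All ERMs Can Fail in Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the failure of the best-case Empirical Risk Minimizer (ERM) in stochastic convex optimization. Burla and Livni proved that with $m$ samples in dimension $6m$, all $\Theta(m^{-3/2})$-approximate ERMs can have constant excess risk, even for an $m^{-3/2}$-strongly convex loss. We give a short, self-contained proof. Our loss is the distance to a polytope, plus a mean-zero linear term, plus $\frac{\lambda}{2}\|w\|^2$, and its analysis comes down to one inequality between vertices.

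The conclusion holds for \emph{every} sample, and not only with probability $1/2$. For $\lambda$-strongly convex losses with $m^{-3/2}\le\lambda\le m^{-1/2}$, the same proof raises their lower bound from $\Omega(1/(\lambda m^{3/2}))$ to $\Omega(1/\sqrt{\lambda m^{3/2}})$.
\end{abstract}

\section{Introduction}
Fitting the data and learning from it are different tasks, and Stochastic Convex Optimization (SCO) is one of the simplest models that separates them. A convex Lipschitz problem on the Euclidean ball can be learned from a number of examples that does not depend on the dimension, yet an Empirical Risk Minimizer (ERM) may overfit \cite{shalev2009,feldman2016}. One might hope that this is only a matter of breaking ties badly, which raises the question:
\begin{center}
Can \emph{every} nearly optimal fit to the data overfit,\\
when the dimension is only proportional to the sample size?
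\end{center}
\citet[Remark~3.4]{feldman2016} posed this problem, and \citet{burla2026} answered it affirmatively. Their loss starts from Feldman's function, which has both good and bad minimizers. They add linear noise that records the sample, two quadratic regularizers, and a \emph{link function}: a maximum of exponentially many linear pieces that steers the solution towards a bad minimizer. The analysis balances five parameters and conditions on a vector concentration inequality. It then solves for a candidate minimizer and verifies that the candidate is feasible, that Feldman's function is flat there, and that the intended piece of the link function is both maximal and positive.

In this paper we prove their theorem with a different loss, which uses neither Feldman's function nor a link function. We place the bad solutions at the vertices of a polytope and charge each example the distance to one face. Linear functions on a polytope are minimized at vertices, so the noise selects a bad solution without further help. Only the signs of the noise matter. Hence there is no equation to solve and no event to condition on.

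\subsection{Related Work}
\paragraph{Lower Bounds for ERMs}
\citet{shalev2009} showed, in dimension exponential in the sample size, that an ERM can overfit, and that a small perturbation can make it unique. \citet{feldman2016} obtained overfitting in linear dimension, without uniqueness, and \citet*{carmon2024} determined the sample complexity of the worst-case ERM up to logarithmic factors. To our knowledge, the proof in \cite{burla2026} is the only earlier one showing that all ERMs can fail in linear dimension.

\paragraph{Ideas We Reuse}
Using an exponentially large packing, indexed by subsets of the instance space, as a supply of bad solutions is due to \citet{feldman2016}. From \citet{burla2026} we take the split of the parameter into a message block and a code block and, up to scaling, the mean-zero noise on the message block. Enforcing a constraint by a multiple of the distance function is the classical exact penalty method; see \citet[Proposition~2.4.3]{clarke1983}. Our contribution is the observation that the distance to a face of one polytope can replace both Feldman's function and the link function.

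\section{Preliminaries and Setup}
We use the notation of \cite{burla2026}. Let $\W_d$ be the Euclidean unit ball of $\reals^d$, let $\Z$ be a finite instance space, and write $[k]=\{1,\dots,k\}$. A loss $f:\W_d\times\Z\to\reals$ is $L$-Lipschitz if $|f(w,z)-f(w',z)|\le L\|w-w'\|$ for all $w,w',z$. It is $\lambda$-strongly convex if $f(w,z)-\frac{\lambda}{2}\|w\|^2$ is convex in $w$ for every $z$.

\paragraph{Empirical Risk Minimizers.}
For a distribution $D$ on $\Z$ and a sample $S=(z_1,\dots,z_m)\in\Z^m$, the population and empirical risks are
\[
F(w)=\E_{z\sim D}[f(w,z)],\qquad F_S(w)=\frac1m\sum_{j=1}^m f(w,z_j).
\]
An \emph{$\epsilon$-ERM} is a point $w_S\in\W_d$ with $F_S(w_S)\le\min_{\W_d}F_S+\epsilon$. Its \emph{excess risk} is $F(w_S)-\min_{\W_d}F$.

\paragraph{Standard Facts.}
The proof uses two textbook facts. First, if $K$ is nonempty, compact and convex, then $\dist(w,K)=\min_{w'\in K}\|w-w'\|$ is convex and $1$-Lipschitz in $w$. Second, by Hoeffding's inequality \cite{hoeffding1963}, if $c\in\reals^n$ is a unit vector, $\xi$ is uniform on $\{\pm1/\sqrt n\}^n$ and $t>0$, then
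\begin{equation}\label{eq:hoeffding}
\mathbb{P}\big(\sdot{c}{\xi}>t\big)\le e^{-nt^2/2}.
\end{equation}

\section{Main Results}
Our first statement is Theorem~1 of \cite{burla2026}, with explicit constants and for all samples.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $d=6m$ and $\epsilon=10^{-10}m^{-3/2}$, and let $D$ be uniform on $\Z=[2m]$. There is a $1$-Lipschitz, $m^{-3/2}$-strongly convex loss $f:\W_d\times\Z\to\reals$ such that for every sample $S\in\Z^m$ and every $\epsilon$-ERM $w_S$,
\[
F(w_S)-\min_{w\in\W_d}F(w)\ \ge\ 10^{-5}.
\]
\end{theorem}

In particular, the exact ERM, which is unique by strong convexity, always overfits.\footnote{The normalization forces $m\ge2$. For $m=1$ the loss would be $1$-Lipschitz and $1$-strongly convex. Then, for a unit vector $u$, the right derivative of $t\mapsto f(tu,z)-t^2/2$ on $(-1,1)$ is nondecreasing and lies in $[-1-t,1-t]$, so it vanishes. Thus $f(w,z)=f(0,z)+\|w\|^2/2$ and the ERM is optimal. Our proof uses $m\ge2$ only to bound the Lipschitz constant, so halving our loss covers $m=1$, with strong convexity $1/2$ and adjusted constants.}
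Theorem~\ref{thm:main} is the case $\lambda=m^{-3/2}$ of a bound that tracks the curvature.

\begin{theorem}\label{thm:general}
Let $m,d,\epsilon,\Z,D$ be as in Theorem~\ref{thm:main}, and let $m^{-3/2}\le\lambda\le m^{-1/2}$. There is a $1$-Lipschitz, $\lambda$-strongly convex loss $f:\W_d\times\Z\to\reals$ such that for every sample $S\in\Z^m$ and every $\epsilon$-ERM $w_S$,
\[
F(w_S)-\min_{w\in\W_d}F(w)\ \ge\ \frac{10^{-5}}{\sqrt{\lambda m^{3/2}}}.
\]
\end{theorem}

In the same range of $\lambda$, Theorem~2 of \cite{burla2026} gives excess risk $\Omega(1/(\lambda m^{3/2}))$ at accuracy $\epsilon=\Theta(1/(\lambda m^3))$. Since $\lambda m^{3/2}\ge1$, Theorem~\ref{thm:general} implies that result.

\section{Discussion}
\paragraph{Approximate ERMs}
The proof shows where the exponent $3/2$ comes from. One example has weight $1/m$ in the empirical risk, and one message coordinate has size of order $1/\sqrt m$. Their product is the margin by which the selected vertex beats the others. We do not determine whether another instance can tolerate a larger order of $\epsilon$.

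\paragraph{Strongly Convex Objectives}
By stability, the exact ERM of a $1$-Lipschitz, $\lambda$-strongly convex loss has expected excess risk $O(1/(\lambda m))$ \cite{bousquet2002,shalev2009}. Theorem~\ref{thm:general} matches this at $\lambda=m^{-1/2}$, and it matches the trivial bound $O(1)$ at $\lambda=m^{-3/2}$. A gap remains in between.

\paragraph{Gradient Descent}
By a separate analysis of the trajectory, \citet[Theorem~4]{burla2026} also prove a lower bound of order $\min\{\sqrt{\eta T/m^{3/2}},1\}$ for Gradient Descent with step size $\eta$ and horizon $T$, when $\eta T>\sqrt m$. We do not reprove that result. The rate in Theorem~\ref{thm:general} has the same form, with $1/\lambda$ in place of $\eta T$.

\section{Technical Overview}
This section gives intuition only; the complete proof is in Section~\ref{sec:proof}.

\paragraph{A polytope of bad solutions.}
Each set $A\subseteq\Z$ receives a vertex $u_A$. Its message block lists the members of $A$ by signs, and its code block keeps it far from the convex hull of the other vertices. An example $z$ charges the distance to the face $K_z$ spanned by the vertices $u_A$ with $z\in A$. If $B$ is the set of observed examples, then $u_B$ pays nothing on the sample, but it pays on at least half of the population. The vertex $u_\Z$ never pays, so $u_B$ has large excess risk.

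\paragraph{Selecting a vertex.}
So far, all vertices $u_A$ with $A\supseteq B$ fit the sample equally well. We break the tie with linear noise whose empirical mean is negative on the observed coordinates and positive on the unobserved ones. Over the polytope, this linear function is minimized at $u_B$, with enough margin to absorb the regularizer. Leaving the polytope does not help, because the distance term grows faster than the other terms can decrease.

\citet[Section~5.2]{burla2026} introduce their link function because noise cannot be made to correlate well with the bad codeword. We need no such correlation: the noise is orthogonal to the code block. Inside the polytope, the message of $B$ occurs only together with the codeword of $B$.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{sec:proof}
Both theorems follow from one lemma.

\begin{lemma}\label{lem:main}
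Let $m,d,\lambda,\Z,D$ be as in Theorem~\ref{thm:general}, and put $r=1/(100\sqrt{\lambda m^{3/2}})$. There is a $1$-Lipschitz, $\lambda$-strongly convex loss such that for every $S\in\Z^m$, some $u\in\W_d$ satisfies
\begin{align}
F(u)-\min_{\W_d}F&\ \ge\ \frac{r}{200},\label{eq:pop}\\
F_S(w)-F_S(u)&\ \ge\ \frac{\lambda}{2}\|w-u\|^2\qquad\text{for all }w\in\W_d.\label{eq:emp}
\end{align}
\end{lemma}

Indeed, $\epsilon=10^{-6}\lambda r^2$, so by \eqref{eq:emp} every $\epsilon$-ERM lies within distance $\sqrt{2\epsilon/\lambda}\le r/500$ of $u$. Since $F$ is $1$-Lipschitz, \eqref{eq:pop} shows that its excess risk is at least $r/200-r/500\ge r/1000$. This is Theorem~\ref{thm:general}, and $\lambda=m^{-3/2}$ gives Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:main}}

\paragraph{The construction.}
Fix unit vectors $c_A\in\reals^{4m}$, one for each of the $4^m$ sets $A\subseteq\Z$, with
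\begin{equation}\label{eq:packing}
\sdot{c_A}{c_{A'}}\le0.9\qquad\text{whenever }A\ne A'.
\end{equation}
They can be chosen one at a time from $\{\pm1/\sqrt{4m}\}^{4m}$, since by \eqref{eq:hoeffding} each earlier choice rules out at most a fraction $e^{-1.62m}<4^{-m}$ of the candidates.

Put $a=1/(100\sqrt m)$. Because $1\le\lambda m^{3/2}\le m$, the definitions of $a$ and $r$ give
\begin{equation}\label{eq:params}
a\le r\le\frac1{100},\qquad 4\lambda r^2=\frac{a}{25m}.
\end{equation}
Let $\sigma_A\in\{\pm1\}^{2m}$ equal $+1$ exactly on $A$. Let $\mathbf 1$ be the all-ones vector and $e_z$ the $z$-th basis vector of $\reals^{2m}$. In $\reals^{2m}\times\reals^{4m}=\reals^d$, define
\[
u_A=(a\sigma_A,\ rc_A),\qquad
K_z=\conv\{u_A: z\in A\},\qquad
\delta_z=\Big(\frac{1}{2m}\mathbf 1-e_z,\ 0\Big).
\]
All the $u_A$ have the same norm, $\sqrt{2ma^2+r^2}\le 1/50$, so they lie in $\W_d$. Also $\|\delta_z\|^2=1-\frac1{2m}\le1$ and $\E_{z\sim D}[\delta_z]=0$. The loss is
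\[
\boxed{\ f(w,z)=\frac1{10}\dist(w,K_z)+\frac1{25}\sdot{\delta_z}{w}+\frac{\lambda}{2}\|w\|^2.\ }
\]
It is $\lambda$-strongly convex. Its Lipschitz constant on $\W_d$ is at most $\frac1{10}+\frac1{25}+\lambda<1$, as $\lambda\le1/\sqrt2$.

Given a sample $S$, let $B=\{z_1,\dots,z_m\}$ be the set of its entries. We show that $u=u_B$ satisfies \eqref{eq:pop} and \eqref{eq:emp}.

\paragraph{Proof of \eqref{eq:pop}.}
Let $z\notin B$. Every set containing $z$ differs from $B$, so by \eqref{eq:packing} the unit vector $(0,c_B)$ has inner product at most $0.9r$ with every point of $K_z$. Its inner product with $u_B$ is $r$. Hence $\dist(u_B,K_z)\ge r/10$ for all $z\notin B$, and these make up at least half of $\Z$. On the other hand, $u_\Z$ lies in every $K_z$. The linear term has mean zero and $\|u_B\|=\|u_\Z\|$, so
\[
F(u_B)-F(u_\Z)=\frac1{10}\E_{z\sim D}\big[\dist(u_B,K_z)\big]\ \ge\ \frac{r}{200}.
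\]

\paragraph{Proof of \eqref{eq:emp}.}
Let $v=\frac1m\sum_{j=1}^m\delta_{z_j}$ and $g=\frac1{25}v+\lambda u_B$, so that $\|g\|\le\frac1{25}+\frac1{50}<\frac1{10}$. Since $u_B\in K_{z_j}$ for every $j$, expanding the square gives
\begin{equation}\label{eq:expand}
F_S(w)-F_S(u_B)=\frac1m\sum_{j=1}^m\Big[\frac1{10}\dist(w,K_{z_j})+\sdot{g}{w-u_B}\Big]+\frac{\lambda}{2}\|w-u_B\|^2 .
\end{equation}
It suffices to show that each bracket is nonnegative.

Take any $A\ne B$, and let $k\ge1$ be the size of the symmetric difference of $A$ and $B$. For $i\in A\setminus B$ we have $v(i)=\frac1{2m}$ and $(u_A-u_B)(i)=2a$. For $i\in B\setminus A$ we have $v(i)\le\frac1{2m}-\frac1m=-\frac1{2m}$ and $(u_A-u_B)(i)=-2a$. Therefore
\[
\sdot{v}{u_A-u_B}\ge\frac{ak}{m},
\qquad
\sdot{u_B}{u_A-u_B}=-2a^2k-r^2\big(1-\sdot{c_A}{c_B}\big)\ge-4r^2k,
\]
where the last step uses $a\le r$ and $k\ge1$. By \eqref{eq:params},
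\[
\sdot{g}{u_A-u_B}\ \ge\ k\Big(\frac{a}{25m}-4\lambda r^2\Big)=0 .
\]
The left side is also $0$ when $A=B$. Taking convex combinations, $\sdot{g}{w'-u_B}\ge0$ for every $z$ and every $w'\in K_z$. Choosing $w'$ to be the point of $K_z$ nearest to $w$, we obtain
\[
\sdot{g}{w-u_B}\ \ge\ \sdot{g}{w-w'}\ \ge\ -\frac1{10}\dist(w,K_z).
\]
Thus every bracket in \eqref{eq:expand} is nonnegative, which proves \eqref{eq:emp} and the lemma. \qed

\begin{thebibliography}{9}

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff.
\newblock Stability and generalization.
\newblock \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Burla and Livni(2026)]{burla2026}
T.~Burla and R.~Livni.
\newblock All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension.
\newblock In \emph{International Conference on Machine Learning}, 2026. arXiv:2602.08350.

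\bibitem[Carmon et~al.(2024)Carmon, Livni, and Yehudayoff]{carmon2024}
D.~Carmon, R.~Livni, and A.~Yehudayoff.
\newblock The sample complexity of ERMs in stochastic convex optimization.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, 2024. arXiv:2311.05398.

\bibitem[Clarke(1983)]{clarke1983}
F.~H. Clarke.
\newblock \emph{Optimization and Nonsmooth Analysis}.
\newblock Wiley, 1983.

\bibitem[Feldman(2016)]{feldman2016}
V.~Feldman.
\newblock Generalization of ERM in stochastic convex optimization: The dimension strikes back.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1608.04414.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Shalev-Shwartz et~al.(2009)Shalev-Shwartz, Shamir, Srebro, and Sridharan]{shalev2009}
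S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
\newblock Stochastic convex optimization.
\newblock In \emph{Conference on Learning Theory}, 2009.

\end{thebibliography}

\end{document}
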